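# Optimal Divergence Rates for Individualized Variable Selection with Unknown Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when each of $N$ individuals, measured $m$ times, can be assigned the correct set of predictors in the heterogeneous regression model of Tang, Xue and Qu, if the within-individual correlation matrix $R$ is unknown and unstructured. We assume a fixed number of independent standard Gaussian covariates, and a zero subgroup and a sizeable non-zero subgroup for each predictor. The spectrum of $R$ converges and stays away from zero and infinity, $\log N=o(m)$, and $\log m=o(N)$.

For errors restricted only by their mean and covariance, the minimax probability of selecting correctly for all individuals is $\exp(-\kappa N/m)+o(1)$, where $\kappa$ is an explicit function of the effects. Working independence attains it, although a known $R$ would replace $m$ by $\operatorname{tr}R^{-1}$. For Gaussian errors there is a sharp threshold at $8\log N=\gamma_*^2mJ$, where $\gamma_*$ is the weakest effect and $J$ depends on the limiting spectrum and on $\lim m/N$. When $m\asymp N$ and the limiting spectrum is non-degenerate, this threshold lies strictly between those for working independence and for known correlation. The lower bounds apply to all procedures, and they are attained in polynomial time.

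## 1 Introduction

Individualized models are useful when a treatment or a biomarker matters for some members of a population and not for others. A report of relevant variables for every individual is fully correct only if none of a growing number of decisions is wrong. It is therefore important to know how many individuals a given amount of longitudinal information can support.

Sufficient conditions for recovering latent subgroups have been given for several methods, including those of Bonhomme and Manresa (2015), Su, Shi and Phillips (2016) and Ma and Huang (2017). Tang, Xue and Qu (2021) introduce the multi-directional separation penalty (MDSP). They study it in a double-divergence framework, where the number of individuals $N$ and the dimension $m$ of the correlation matrix both grow. Their Theorem 3 gives a strong oracle property when $N=o(\tau_m)$ for errors with two moments, and when $\log N=o(\tau_m)$ for sub-Gaussian errors. Here $\tau_m$ is the information per individual under a chosen working correlation. They describe these rates as optimal, but their theorem gives sufficiency only.

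The choice of $\tau_m$ raises a further question. It is largest under the true correlation, which must be learned from the same $N$ individuals. Additional individuals thus create more chances of error and also more information about $R$. When $m$ is comparable to $N$, an unstructured $R$ cannot be estimated consistently, and it is unclear how much of its benefit is available.

In this paper we answer both questions, with exact constants, under conditions (A1)–(A4) of Section 3.1. These require independent Gaussian covariates, a well-conditioned $R$, and neither of $N,m$ exponentially larger than the other. There are three contributions.

1. Under two moments we find the limiting minimax probability of correct selection. For fixed effects the rate $N=o(m)$ cannot be improved, and in the worst case no estimate of an unstructured correlation helps.
2. Under Gaussian errors we find the sharp threshold, which occurs for effects of order $(\log N/m)^{1/2}$. We also give the exponent of the number of errors below it.
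3. The lower bounds persist if the eigenvalues of $R$ and any further $o(m^2)$ bits about $R$ are disclosed. The main tool is an inequality showing that the posterior mean of $R^{-1}$ nearly commutes with the sample covariance even after such a disclosure. It lets us control likelihood ratios on events of probability about $1/N$.

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Model Framework and Methodology

### 2.1 Heterogeneous regression model

For $i=1,\dots,N$ we observe $y_i\in\mathbb R^m$ and $U_i=(X_i,Z_i)\in\mathbb R^{m\times(p+q)}$, where
$$
y_i=X_i\beta_i+Z_i\alpha+\varepsilon_i,\qquad \beta_{ik}=\omega_{ik}\gamma_k,\qquad \omega_{ik}\in\{0,1\}.
$$
The columns of $X_i$ are $x_{i1},\dots,x_{ip}$. The errors have covariance $R$, so effects are measured in units of the error standard deviation. We write $P=R^{-1}$.

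Given weight matrices $W_i$, the oracle estimator is the weighted least squares fit of $(\gamma,\alpha)$ with $\omega$ known. An estimator that equals it identifies $\omega$ through its zero pattern. Conversely, any estimate equal to $\omega$ yields the oracle estimator after a refit. The strong oracle property therefore amounts to $\Pr(\hat\omega=\omega)\to1$.

### 2.2 A cross-fitted separation procedure

**Step 1 (weights).** Let $e_i$ be the least squares residual of $y_i$ on $U_i$. Split the individuals into $B=2+\lceil(N/\log m)^{1/2}\rceil$ nearly equal folds $I_f$, indexed cyclically. For each $f$, take an orthonormal eigenbasis $(\hat\phi_j)$ of
$$
\hat S_f=N^{-1}\sum_{i\notin I_f\cup I_{f+1}}e_ie_i^T .
$$
Put $\hat d_j=|I_{f+1}|^{-1}\sum_{i\in I_{f+1}}(\hat\phi_j^Te_i)^2$, and set $W_i=\sum_j\hat d_j^{-1}\hat\phi_j\hat\phi_j^T$ for $i\in I_f$.

**Step 2 (individual fits).** Let $\tilde\beta_i$ be the first $p$ entries of $(U_i^TW_iU_i)^{-1}U_i^TW_iy_i$.

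**Step 3 (separation).** Let $\tilde\gamma_k$ minimize the MDSP penalty $\sum_i\min(|\tilde\beta_{ik}|,|\tilde\beta_{ik}-g|)$ over $g$. The minimum occurs at one of the $\tilde\beta_{ik}$. Set $\hat\omega_{ik}=1\{\tilde\beta_{ik}/\tilde\gamma_k>1/2\}$.

**Step 4 (refit).** Estimate $(\gamma,\alpha)$ by weighted least squares, using $\hat\omega$ and the $W_i$.

The procedure runs in polynomial time and uses no unknown quantity. Step 1 adapts the split-sample covariance estimator of Abadir, Distaso and Žikeš (2014) and Lam (2016).

### 2.3 Comparison with existing results

Sharp recovery thresholds are known for Gaussian sequence models (Butucea et al., 2018) and isotropic Gaussian mixtures (Ndaoud, 2022). Chen and Zhang (2024) allow an unknown covariance, in dimensions small enough that learning it does not change the error exponent.

The closest result in the proportional regime is that of Robinson, Malinas and Hero (2021). Building on Ledoit and Péché (2011) and Ledoit and Wolf (2017), they identify the constant $J_c$ below as the best signal-to-noise ratio of a matched filter *within a class of shrinkage estimators*. This constant can also be read as a rectangular free Fisher information (Benaych-Georges, 2009). Our lower bound covers arbitrary procedures and polynomially small error probabilities, which a signal-to-noise ratio or a Fisher information alone does not control. For a rank-one signal in rotationally invariant noise, Chen et al. (2026) predict limits over all procedures by the non-rigorous replica method.

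## 3 Theory

### 3.1 Double-divergence framework and notation

Limits are taken as $m\to\infty$ and $N=N_m\to\infty$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\Phi$ for the standard normal distribution function. The following conditions hold throughout.

- **(A1)** The dimensions $p\ge1$ and $q\ge0$ are fixed. All entries of the $U_i$ are independent $N(0,1)$. The vectors $\varepsilon_i$ are i.i.d., independent of the covariates, with mean zero and covariance $R$.
- **(A2)** The eigenvalues of $R$ lie in $[1/K,K]$ for a fixed $K$, and sum to $m$. Their empirical distribution converges to $H$. We put $b=\int t^{-1}dH(t)$.
- **(A3)** $m/N\to c\in[0,\infty]$, $\log N=o(m)$ and $\log m=o(N)$.
- **(A4)** $\sum_i\omega_{ik}\ge\pi_0N$ for each $k$, with $\pi_0\in(0,1/2)$ fixed. The weakest effect $\gamma_*=\min_k|\gamma_k|>0$ may vary with $m$, and the ratios $\gamma_k/\gamma_*$ are fixed.

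The design in (A1) is the one used in the simulations of Tang, Xue and Qu.

Fix the eigenvalues in (A2). Let $\mathcal O_m$ be the set of symmetric matrices with these eigenvalues, and let $\mu$ be its rotation-invariant probability measure. We call classes $\mathcal C_m\subset\mathcal O_m$ *unstructured* if, for some $\epsilon_m\to0$ and all large $m$,
$$
\mu\Big\{R':\inf_{R\in\mathcal C_m}\|R'-R\|_F<\epsilon_m\sqrt m\Big\}\ge e^{-\epsilon_mm^2}.\tag{1}
$$

**Lemma 1.** *The correlation matrices in $\mathcal O_m$ form an unstructured class. If an unstructured class is divided into $e^{o(m^2)}$ parts, one part can be chosen for each $m$ to form an unstructured class.*

Define
$$
\Pi_2(\mathcal C_m)=\sup_{\hat\omega}\ \inf\ \Pr(\hat\omega=\omega).
$$
The infimum is over $\omega$ in (A4), $R\in\mathcal C_m$, and all error laws allowed by (A1). Define $\Pi_G(\mathcal C_m)$ in the same way with Gaussian errors only. The rules $\hat\omega$ may depend on $\gamma$, $\alpha$ and $\mathcal C_m$. A singleton class $\{R\}$ represents known correlation.

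### 3.2 Errors with two moments

Put
$$
\kappa=\max_{s>0}\ s^2\Big\{1-\prod_{k=1}^p\Phi(s|\gamma_k|/2)\Big\}.
$$
For $p=1$ this gives $\kappa\approx0.663/\gamma_1^2$.

**Theorem 1.** *Under (A1)–(A4), for every unstructured class $\mathcal C_m$ and every sequence $R\in\mathcal O_m$,*
$$
\Pi_2(\mathcal C_m)=e^{-\kappa N/m}+o(1),\qquad \Pi_2(\{R\})=e^{-\kappa N/\operatorname{tr}R^{-1}}+o(1).
$$
*These values are attained by Steps 2–3 with $W_i=I_m$ and $W_i=R^{-1}$, respectively.*

For fixed effects, $N=o(m)$ is thus necessary and sufficient for a strong oracle property that is uniform over error laws with two moments. The first formula involves neither $H$ nor any estimate of $R$. The least favourable law concentrates all the noise on a bounded number of individuals, too few to reveal its shape. This device, and the scalar maximization for $p=1$, are familiar from pulse jamming (Simon et al., 1994).

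### 3.3 Gaussian errors

For $0<c<\infty$ and $\operatorname{Im}z>0$, let $w(z)$ be the unique solution with positive imaginary part of
$$
z=-\frac1w+c\int\frac{t\,dH(t)}{1+tw}.\tag{2}
$$
It extends continuously to $\mathbb R\setminus\{0\}$. The limiting spectral law $F$ of the sample covariance has compact support, density $\operatorname{Im}w(x)/(c\pi)$ on $(0,\infty)$, and mass $(1-1/c)_+$ at zero (Silverstein and Choi, 1995). Define
$$
J_c=\int\frac{dF(x)}{\delta(x)},\qquad \delta(x)=\frac1{x|w(x)|^2}\ \ (x>0),\qquad \delta(0)=\frac1{(c-1)w(0)}\ \ (c>1).
$$
At the endpoints set $J_0=b$ and $J_\infty=1$.

**Proposition 1.** *Suppose $H$ is not a point mass.*

*(a) For $0<c<\infty$ we have $1<J_c<b$. Moreover, $J_c\to1$ as $c\to\infty$.*

*(b) For $0<c<1$,*
$$
J_c\ge1+\frac{(1-c)(b-1)^2}{b-1+c}.
$$
*For each such $c$ and each $b>1$, equality holds for some $H$ satisfying (A2) with a suitable $K$.*

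If $H$ is a point mass, then $J_c=b=1$. Let $\mathcal E=\#\{i:\hat\omega_i\ne\omega_i\}$ count the individuals with a wrong selection, and suppose that
$$
\frac{\gamma_*^2\,mJ_c}{8\log N}\to r\in(0,\infty].\tag{3}
$$

**Theorem 2.** *Assume (A1)–(A4), Gaussian errors, and (3) with $r<1$. For every unstructured class, $\Pi_G(\mathcal C_m)\to0$, and every rule satisfies*
$$
\sup_{\omega,\ R\in\mathcal C_m}\mathbb E\,\mathcal E\ge N^{1-r-o(1)}.
$$

**Theorem 3.** *Assume (A1)–(A4), Gaussian errors, and (3). The procedure of Section 2.2 has the following properties with probability tending to one, uniformly in $\omega$, $\alpha$ and $R\in\mathcal O_m$.*

*(i) If $r>1$, then $\hat\omega=\omega$, so Step 4 returns the oracle estimator for the weights $W_i$.*

*(ii) If $r\le1$, then $\mathcal E\le N^{1-r+\eta}$ for any fixed $\eta>0$.*

The proofs also cover a known $R$, with $b$ in place of $J_c$ and $W_i=R^{-1}$. Comparing the two thresholds gives the following.

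**Corollary 1 (Cost of unknown correlation).** *Assume (A1)–(A4), $0<c<\infty$, and that $H$ is not a point mass. If $\gamma_*^2m/\log N$ converges to a point of the non-empty interval $(8/b,\,8/J_c)$, then $\Pi_G(\{R\})\to1$ for every sequence $R\in\mathcal O_m$, whereas $\Pi_G(\mathcal C_m)\to0$ for the class of correlation matrices in $\mathcal O_m$.*

For example, take $N=2m$, $b=5/3$ and the extremal spectrum of Proposition 1, so that $J_c=25/21$. An effect at the known-correlation threshold then forces $N^{2/7-o(1)}$ wrong selections on average in the worst case. At the two extremes, unknown correlation does not change the threshold when $m/N\to0$, and working independence is optimal when $m/N\to\infty$.

## 4 Discussion

The value of modelling an unstructured correlation depends on the tails of the errors. It vanishes in the worst case under two moments, and it is the factor $J_c$ under normality. Some rules are unchanged when all $(y_i,U_i)$ are multiplied by one orthogonal matrix. Under normality such a rule has the same risk throughout $\mathcal O_m$, so Theorem 2 applies to it at every individual $R$, including an AR-1 matrix.

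Theorem 2 also restricts any sub-Gaussian class that contains the normal law, but we do not determine the sharp constant for such a class. Condition (A2) excludes exchangeable correlation with a fixed positive parameter. Covariates that are constant within individuals, diverging $p$, and the regime $\log N\asymp m$ are not treated.

## Appendix A: Proofs

We repeatedly use the Hanson–Wright inequality in the following form. If $g$ is standard normal of dimension $O(m)$ and $\|C\|=O(1)$, then for each $\zeta>0$ there is $c_\zeta>0$ with
$$
\Pr(|g^TCg-\operatorname{tr}C|>\zeta m)\le2e^{-c_\zeta m}.\tag{4}
$$
By (A3), this bound survives a union over any fixed power of $N$ events.

### A.1 Spectral identities

Let $E$ have $n$ independent $N(0,R)$ rows $\varepsilon_i^T$, where $m/n\to c\in(0,\infty)$. Let $S=E^TE/n$ have eigenpairs $(\lambda_j,\phi_j)$. Each moment of $\|S\|$ is bounded, which supplies uniform integrability below. For $c\ne1$, comparison with a white Wishart matrix shows that $F$ has no mass in a punctured neighbourhood of zero.

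Ledoit and Péché (2011) prove that, for continuous $h$ and $\operatorname{Im}z>0$, almost surely
$$
\frac1m\operatorname{tr}\{(S-z)^{-1}h(R)\}\to-\frac1z\int\frac{h(t)\,dH(t)}{1+tw(z)}.\tag{5}
$$
Hence the measure with mass $\phi_j^Th(R)\phi_j/m$ at $\lambda_j$ converges weakly to a measure dominated by a multiple of $F$. By Stieltjes inversion its $F$-density is $\int h\,dH_x$, where $H_x$ is a probability measure equivalent to $H$. Indeed, $dH_x/dH$ is proportional to $t/|1+tw(x)|^2$ for $x>0$, and to $1/(1+tw(0))$ at the atom.

Put $v(z)=w(z)+(1-c)/z=c\int(y-z)^{-1}dF(y)$. For $h(t)=t$, the limit in (5) is $-\{1+1/(zw)\}/c$, and the density is $\delta$. For $h(t)=1/t$, the limit is $-b/z-wv/c$. Call the corresponding density $\psi$, so that
$$
\psi(x)=-\operatorname{Re}\{w(x)+v(x)\}=\frac{1-c}x-2\operatorname{Re}v(x),\qquad x>0.\tag{6}
$$
Both $\delta$ and $\psi$ lie in $[1/K,K]$, $F$-almost everywhere.

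**Lemma 2.** *(a) $J_c=\int x\psi^2dF$.*

*(b) Let $T_\eta(x)=\int_{|\sqrt x-\sqrt y|>\eta}\frac{x+y}{x-y}\,dF(y)$. Then $1+cT_\eta\to x\psi$ in $L^2(F)$ as $\eta\downarrow0$.*

*Proof.* (a) Let $G(z)=zw(z)v(z)^2$. For $x>0$ we have $\operatorname{Im}v=\operatorname{Im}w$, so (6) gives $\operatorname{Im}G=x(\psi^2-|w|^2)\operatorname{Im}w$. Also, $G$ is real on the negative axis and $O(|z|^{-2})$ at infinity. Cauchy's theorem in the upper half-plane, indented at zero, gives
$$
\int_{(0,\infty)}(x\psi^2-1/\delta)\,dF=\frac1{c\pi}\int_0^\infty\operatorname{Im}G\,dx=\frac1c\lim_{z\to0}zG(z).
$$
For $c<1$ the limit is zero, since $v$ and $zw$ are bounded near zero. For $c>1$ the right side is $(c-1)^2w(0)/c=F(\{0\})/\delta(0)$, as required.

For $c=1$, the imaginary part of (2) gives $\int t^2|1+tw|^{-2}dH\le|w|^{-2}$. Thus $|zw|=|\int(1+tw)^{-1}dH|\le K/|w|$, and $zG=z^2w^3\to0$.

(b) Since $\delta\ge1/K$, the law of $\sqrt y$ under $F$ has a bounded, compactly supported density on $(0,\infty)$. Write
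$$
\frac{x+y}{x-y}=\frac{\sqrt x}{\sqrt x-\sqrt y}-\frac{\sqrt y}{\sqrt x+\sqrt y}.
$$
The second term and the contribution of $y=0$ converge boundedly. What remains is $\sqrt x$ times a truncated Hilbert transform of that density, and it converges in $L^2$. By the Plemelj formula, $cT_\eta\to-c-2x\operatorname{Re}v(x)$ in $L^2(F)$ on $(0,\infty)$. Now use (6). If $c>1$, then also $T_\eta(0)\to-1/c$. ∎

*Proof of Proposition 1.* Taking limits of traces gives
$$
\int x\,dF=\int\delta\,dF=\int x\psi\,dF=1,\qquad\int\psi\,dF=b,\qquad\int x\delta\,dF=\int t^2dH>1.
$$
So $\delta$ is not constant, and Jensen's inequality gives $J_c>1$. Jensen's inequality under $H_x$ gives $\psi>1/\delta$, hence $J_c<b$. As $c\to\infty$ we have $F(\{0\})\to1$, so $\delta(0)\to1$ and $J_c\to1$.

For $c<1$, letting $z\to0$ in the limit (5) with $h=1$ gives $\int x^{-1}dF=b/(1-c)$. In $L^2(x\,dF)$, the functions $1$ and $1/x-1$ are orthogonal, with squared norms $1$ and $(b-1+c)/(1-c)$. Their inner products with $\psi$ are $1$ and $b-1$. Bessel's inequality and Lemma 2(a) give the bound in (b), with equality when $\psi$ is affine in $1/x$.

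To obtain equality, write an $n\times m$ standard Gaussian matrix in polar form $VT^{1/2}$, with $V$ independent of $T$. Let $V_1$ consist of the first $n'$ rows of $V$, where $m/n'\to c'=1-(1-c)/b\in(c,1)$. Put $R=(n/n')V_1^TV_1$. Its spectral law converges to some $H$ (Wachter, 1980), and its eigenvalues stay away from zero and infinity.

The sample covariance $R^{1/2}TR^{1/2}/n$ has the same eigenvalues as $T^{1/2}RT^{1/2}/n$, a normalized white Wishart matrix with $n'$ degrees of freedom. So $F$ is the Marchenko–Pastur law of ratio $c'$. On its support, $\operatorname{Re}v=c(1-c'-x)/(2c'x)$, so $\psi$ is affine in $1/x$. Finally, $\int t\,dH=1$ and $\int t^{-1}dH=(1-c)/(1-c')=b$. Rescaled quantiles of $H$ give eigenvalues satisfying (A2). ∎

### A.2 A least favourable prior

*Proof of Lemma 1.* We use the construction of Bendel and Mickey (1978). If $R'\in\mathcal O_m$ does not have unit diagonal, it has one diagonal entry below one and another above one. A rotation in their coordinate plane makes the first equal to one and changes no third diagonal entry. At most $m$ rotations therefore produce a correlation matrix.

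Round each angle to a multiple of $m^{-2}$. The product of the rotations moves by at most $1/m$ in operator norm, so the resulting matrix moves by at most $2K/\sqrt m$ in Frobenius norm. There are at most $(7m^4)^m$ rounded products. By invariance of $\mu$, the unit neighbourhood of the correlation matrices has measure at least $(7m^4)^{-m}$. This gives (1) with $\epsilon_m=m^{-1/2}$. The second assertion follows from a union bound. ∎

In the rest of this subsection, $C_{jk}=\phi_j^TC\phi_k$ and $[C,D]=CD-DC$. Under the prior $\mu$, the posterior of $R$ given $E$ is
$$
d\mu_S\propto\exp\{-\tfrac n2\operatorname{tr}(SP)\}\,d\mu .
$$

**Lemma 3.** *For any probability measure $\nu$ on $\mathcal O_m$, the matrix $\bar P=\int P\,d\nu$ satisfies*
$$
\|[\bar P,S]\|_F^2\le\frac{16K\|S\|}{n}\,\mathrm{KL}(\nu\,\|\,\mu_S).
$$

*Proof.* For antisymmetric $\Gamma$, let $h(t)=\operatorname{tr}(Se^{t\Gamma}Pe^{-t\Gamma})$. Then $h'(0)=\operatorname{tr}(\Gamma[P,S])$ and $|h''|\le4K\|S\|\|\Gamma\|_F^2$. Invariance of $\mu$ gives $\int e^{-n\{h(1)-h(0)\}/2}d\mu_S=1$. The variational formula for relative entropy yields
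$$
\mathrm{KL}(\nu\|\mu_S)\ge\frac n2\Big\{-\operatorname{tr}(\Gamma[\bar P,S])-2K\|S\|\|\Gamma\|_F^2\Big\}.
$$
Take $\Gamma=[\bar P,S]/(4K\|S\|)$. ∎

For random symmetric matrices define
$$
\langle C,D\rangle_S=\frac1m\mathbb E\operatorname{tr}(CSD)=\frac1m\mathbb E\sum_{j,k}\frac{\lambda_j+\lambda_k}2C_{jk}D_{jk},
$$
with seminorm $\|\cdot\|_S$. Call $(j,k)$ *far* if $|\sqrt{\lambda_j}-\sqrt{\lambda_k}|>\eta$. Let $C^{\rm far}$ keep the far entries of $C$, and put $C^{\rm near}=C-C^{\rm far}$.

**Lemma 4.** *Under any prior on $\mathcal O_m$, $\lim_{\eta\downarrow0}\lim_m\|P^{\rm near}\|_S^2=J_c$.*

*Proof.* The quantity is invariant under joint rotation of $R$ and $S$, so we may use the prior $\mu$. Fix $S$ and rotate $P$ in the plane of $\phi_j,\phi_k$. The derivative of $P_{jk}$ is $P_{kk}-P_{jj}$, and that of $\operatorname{tr}(SP)$ is $2(\lambda_j-\lambda_k)P_{jk}$. Since $\int P_{jk}e^{-n\operatorname{tr}(SP)/2}d\mu$ is unchanged,
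$$
\mathbb E(P_{kk}-P_{jj}\mid S)=n(\lambda_j-\lambda_k)\,\mathbb E(P_{jk}^2\mid S).
$$
Consequently,
$$
\|P^{\rm far}\|_S^2=-\frac1{mn}\mathbb E\sum_{\rm far}\frac{\lambda_j+\lambda_k}{\lambda_j-\lambda_k}P_{jj}\to-c\int\psi T_\eta\,dF .
$$
The convergence follows from (5), because the kernel is locally bounded and continuous $F\otimes F$-almost everywhere. By Lemma 2, the limit tends to $\int\psi(1-x\psi)dF=b-J_c$ as $\eta\downarrow0$. Finally, $\|P\|_S^2=\operatorname{tr}P/m\to b$. ∎

The next lemma shows that a weak extra observation of every $P\varepsilon_i$ barely changes its posterior mean. Auxiliary Gaussian observations are a standard device in Bayesian inference (Barbier and Macris, 2019).

**Lemma 5.** *Let $\mathcal C_m$ be unstructured. There are priors on $\mathcal C_m$ with the following property. For deterministic $\theta\in\mathbb R^p$ with $\theta\to0$, let $A=(\theta_kP\varepsilon_i+g_{ik})_{i\le n,\,k\le p}$, where the $g_{ik}$ are independent standard normal vectors. Put $\hat P=\mathbb E(P\mid E)$ and $M=\mathbb E(P\mid E,A)$. Then*
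$$
|\hat P\varepsilon_1|^2/m\to J_c\ \text{ in probability},\qquad\mathbb E|(M-\hat P)\varepsilon_1|^2=o(m).\tag{7}
$$

*Proof.* Draw $R'$ from $\mu$ conditioned on the set in (1). Let $R$ be the first member of a countable dense subset of $\mathcal C_m$ with $\|R-R'\|_F<\epsilon_m\sqrt m$. This defines the prior.

Compare the law of $(R',E,A)$ with a reference law under which $R'\sim\mu$, the rows of $E$ are $N(0,R')$, and $A$ is independent standard noise. By the chain rule, the relative entropy is at most
$$
\epsilon_mm^2+\tfrac12K^2\epsilon_m^2nm+\tfrac12K|\theta|^2nm=o(m^2).
$$
Under the reference law, $R'$ given $(E,A)$ has law $\mu_S$. Hence the actual posterior of $R'$ has expected relative entropy $o(m^2)$ with respect to $\mu_S$. Apply Lemma 3, the bound $\|P-R'^{-1}\|_F\le K^2\epsilon_m\sqrt m$, and uniform integrability. This gives $\mathbb E\|[M,S]\|_F^2=o(m)$.

Far pairs satisfy $(\lambda_j-\lambda_k)^2\ge\eta^2(\lambda_j+\lambda_k)$, so $\|M^{\rm far}\|_S\to0$ for fixed $\eta$. Since $M$ is a conditional expectation,
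$$
\|M\|_S^2=\langle M,P\rangle_S=\langle M,P^{\rm near}\rangle_S+\langle M^{\rm far},P\rangle_S\le\|M\|_S\|P^{\rm near}\|_S+o(1).
$$
Lemma 4 gives $\limsup\|M\|_S^2\le J_c$.

For bounded continuous $f$, we have $\langle M,f(S)\rangle_S=\langle P,f(S)\rangle_S\to\int x\psi f\,dF$. Orthogonality of conditional expectations and Lemma 2(a) then give
$$
\|M-\hat P\|_S^2+\|\hat P-f(S)\|_S^2=\|M-f(S)\|_S^2\le\int x(\psi-f)^2dF+o(1).\tag{8}
$$
The integral can be made arbitrarily small. By exchangeability of the rows, each matrix $C$ in (8) has $\|C\|_S^2=\mathbb E|C\varepsilon_1|^2/m$. This proves the second part of (7).

For the first part, the law of $E$ is invariant under left rotations. So $|f(S)\varepsilon_1|^2$ is distributed as $a^TEf(S)^2E^Ta$, with $a$ independent and uniform on the unit sphere of $\mathbb R^n$. Given $E$, this has mean $\operatorname{tr}\{Sf(S)^2\}$ and variance $O(n\|S\|^2)$. Thus $|f(S)\varepsilon_1|^2/m\to\int xf^2dF$ in probability. Let $f$ approach $\psi$ and use (8). ∎

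For a point prior, $M=\hat P=P$, and (7) holds with $b$ in place of $J_c$ for every $n$.

### A.3 Likelihood ratios of Gaussian mixtures

**Lemma 6.** *Let $u$ be a random vector with mean $\bar u$ and $|u|\le D$, and let $g$ be independent standard normal. Put*
$$
\Psi(x)=\mathbb E\,e^{x^Tu-|u|^2/2},\qquad\varrho^2=\mathbb E\,|\mathbb E(u\mid u+g)-\bar u|^2 .
$$
*Then*

*(a) $\mathbb E\,|\Psi(g)-e^{g^T\bar u-|\bar u|^2/2}|\le\varrho$;*

*(b) $\Pr\{\log\Psi(g)\ge-D(\varrho+2)\}\ge\frac12e^{-|\bar u|^2/8-|\bar u|}$.*

*Proof.* The function $h=\log\Psi$ is convex with gradient $\mathbb E(u\mid u+g=x)$, so it is $D$-Lipschitz. The vector $Y=u+g$ has density $\Psi$ with respect to $N(0,I)$. Its Fisher information relative to $N(\bar u,I)$ is therefore $\varrho^2$.

Let $\mathrm{KL}$ and $\mathcal W_2$ be the relative entropy and quadratic Wasserstein distance from the law of $Y$ to $N(\bar u,I)$. The Gaussian transport and logarithmic Sobolev inequalities (Talagrand, 1996; Gross, 1975) state that $\mathcal W_2^2\le2\,\mathrm{KL}\le\varrho^2$. Pinsker's inequality gives (a).

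Next, $\mathbb Eh(Y)=\mathrm{KL}+|\bar u|^2/2$ and $\mathbb E\nabla h(Y)=\bar u$. Convexity gives $\mathbb Eh(Y-\bar u/2)\ge0$, and the transport bound gives $\mathbb Eh(g+\bar u/2)\ge-D\varrho$. By the Gaussian Poincaré inequality, $h(g+\bar u/2)$ has variance at most $D^2$. So, by Chebyshev's inequality, the events
$$
h(g+\bar u/2)\ge-D(\varrho+2)\qquad\text{and}\qquad g^T\bar u\le2|\bar u|
$$
hold together with probability at least $1/2$. For any Borel set $C$,
$$
\Pr(g\in C)=\mathbb E\big[1_C(g+\bar u/2)\,e^{-g^T\bar u/2-|\bar u|^2/8}\big].
$$
Taking $C=\{h\ge-D(\varrho+2)\}$ gives (b). ∎

### A.4 Proof of Theorem 2

Fix $0<\eta<(1-r)/3$. By (A3), (A4) and (3), $\gamma\to0$. Choose $n$ and a prior for $R$ as follows.

- If $0<c<\infty$, use Lemma 5 with $n=N$.
- If $c=0$, or if $R$ is known, use a point prior and $n=N$.
- If $c=\infty$, use Lemma 5 with $n=\lceil m/c'\rceil$, where $c'$ is so large that $rJ_{c'}<r+\eta$. Give the statistician the $n-N$ additional error vectors.

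In each case $\gamma_*^2|\hat P\varepsilon_1|^2/(8\log N)$ converges in probability to a number below $r+\eta$.

Let $|\gamma_k|=\gamma_*$. Give the labels $\omega_{ik}$ independent fair priors, and set all other labels to one. Condition (A4) fails with probability exponentially small in $N$, which affects neither conclusion. As in Abbe, Bandeira and Hall (2016), we compare the truth with its single-label changes.

Put $g_i=(1-2\omega_{ik})x_{ik}$ and $u_i=\gamma_kP\varepsilon_i$. The $g_i$ are independent standard normal vectors, independent of $(R,E)$. The posterior odds of changing label $i$, against the true labels, are
$$
L_i=\mathbb E\big[\exp(g_i^Tu_i-\tfrac12\gamma_*^2g_i^TPg_i)\mid E,g_i\big].
$$
Let $\Psi_i$ be the same expression with $|u_i|^2$ in place of $\gamma_*^2g_i^TPg_i$.

Apply Lemma 6(b) conditionally on $E$. Here $\bar u=\gamma_k\hat P\varepsilon_i$ and $D=K\gamma_*|\varepsilon_i|=O_p(\sqrt{\log N})$. With $\theta=\gamma$, the array $A$ contains a noisy observation of $u_i$. Jensen's inequality and (7) therefore give
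$$
\mathbb E\varrho^2\le\gamma_*^2\,\mathbb E|(M-\hat P)\varepsilon_i|^2=o(\log N).
$$
Thus $D(\varrho+2)=o_p(\log N)$. With probability tending to one,
$$
\Pr(\Psi_i\ge N^{-\eta}\mid E)\ge N^{-r-\eta}.
$$
By exchangeability and Markov's inequality, this holds for at least half of the indices $i\le N$ with probability tending to one. Given $E$, the $\Psi_i$ are independent. So, with probability tending to one, at least $N^{1-r-\eta}/4$ of them are at least $N^{-\eta}$.

To return to $L_i$, choose a constant $\zeta>0$ with $\gamma_*^2\zeta m/2\le\eta\log N$ for large $m$. Let $\Psi_i'$ be the contribution to $\Psi_i$ from $\{g_i^TPg_i>|P\varepsilon_i|^2+\zeta m\}$. Then $L_i\ge N^{-\eta}(\Psi_i-\Psi_i')$. A Gaussian change of measure gives
$$
\mathbb E\Psi_i'=\Pr\{(g_i+u_i)^TP(g_i+u_i)>|P\varepsilon_i|^2+\zeta m\}.
$$
Given $R$, the two quadratic forms have means $\operatorname{tr}P+\gamma_*^2\operatorname{tr}P^2$ and $\operatorname{tr}P$. By (4), this probability is exponentially small in $m$. Hence $\max_i\Psi_i'\le N^{-\eta}/2$ with probability tending to one, and
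$$
\Pr\Big\{\sum_{i\le N}\min(1,L_i)\ge N^{1-r-3\eta}/8\Big\}\to1.\tag{9}
$$

The posterior mass $\pi^*$ of the true labels is at most $1/\sum_iL_i$, so $\pi^*\to0$ in probability. For any rule and any $t>0$, conditioning on the data gives $\Pr(\hat\omega=\omega,\ \pi^*\le t)\le t$. Therefore $\Pi_G\to0$.

Even when the other labels are disclosed, the Bayes error for label $i$ is $\frac12\mathbb E\min(1,L_i)$. Sum over $i$, use (9), and let $\eta\downarrow0$ to obtain the bound on $\mathbb E\,\mathcal E$. ∎

### A.5 Proof of Theorem 3

We argue along an arbitrary parameter sequence, which gives uniformity.

*The weights.* We claim that, uniformly in $i$,
$$
\|W_i\|\le K+o_p(1),\qquad\operatorname{tr}(W_iRW_i)=\{1+o_p(1)\}\operatorname{tr}W_i,\qquad\operatorname{tr}W_i\ge\{J_c-o_p(1)\}m.\tag{10}
$$
We have $e_i=(I-Q_i)\varepsilon_i$, where $Q_i$ projects onto a uniformly random $(p+q)$-dimensional subspace independent of $\varepsilon_i$. For fold $f$, put $d_j=\hat\phi_j^TR\hat\phi_j\in[1/K,K]$.

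Given the eigenbasis, the variables $(\hat\phi_j^Te_i)^2$, $i\in I_{f+1}$, are independent and uniformly sub-exponential, with mean $d_j+O(m^{-1/2})$. The fold size is of order $(N\log m)^{1/2}$, which dominates $\log(Bm)$. Bernstein's inequality gives $\max_{f,j}|\hat d_j-d_j|=o_p(1)$. This proves the first two claims in (10), and reduces the third to a bound on $\sum_j1/d_j$.

For bounded Lipschitz $h$, the inequality $1/d\ge2h-dh^2$ gives
$$
\sum_j1/d_j\ge2\operatorname{tr}h(\hat S_f)-\operatorname{tr}\{Rh(\hat S_f)^2\}.\tag{11}
$$
For $c=\infty$, take $h=1$.

For $c<\infty$, take $n=N$. Let $S_f$ be $\hat S_f$ computed from the true errors, and let $\Delta$ have rows $(Q_i\varepsilon_i)^T$. Since $\mathbb E\|\Delta\|_F^2=N(p+q)$,
$$
\max_f\|\hat S_f-S_f\|_F\le N^{-1}(2\|E\|\|\Delta\|_F+\|\Delta\|_F^2)=O_p(1).
$$
Also $0\preceq S-S_f\preceq S$, and (4) gives $\max_f\operatorname{tr}(S-S_f)=O_p(m/B)$. Hence $\max_f\|\hat S_f-S\|_F^2=o_p(m)$.

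Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. We may thus replace $\hat S_f$ by $S$ in (11), at a cost of $o_p(m)$. For $0<c<\infty$, the right side divided by $m$ converges to $J_c-\int\delta(h-1/\delta)^2dF$, which can be made arbitrarily close to $J_c$. For $c=0$, use $\|S-R\|=o_p(1)$ and $h(t)=1/\max(t,1/K)$. This proves (10). For $W_i=P$, (10) is immediate with $b$ in place of $J_c$.

*The individual fits.* Put $\xi_{ik}=\tilde\beta_{ik}-\beta_{ik}$. The matrix $W_i$ is independent of $(U_i,\varepsilon_i)$. So, given $(W_i,U_i)$, the variable $\xi_{ik}$ is centred normal. Its variance $\sigma_{ik}^2$ is a diagonal entry of
$$
(U_i^TW_iU_i)^{-1}\,U_i^TW_iRW_iU_i\,(U_i^TW_iU_i)^{-1}.
$$
By (4) and (10), $\max_{i,k}\sigma_{ik}^2\le\{1+o_p(1)\}/(mJ_c)$. In particular, $\sum_i|\xi_{ik}|=O_p(N/\sqrt m)=o_p(N\gamma_*)$.

*The separation.* Uniformly in $g$, the criterion in Step 3 differs from $(\sum_i\omega_{ik})\min(|\gamma_k|,|\gamma_k-g|)$ by at most $\sum_i|\xi_{ik}|$. By (A4), $\tilde\gamma_k/\gamma_k\to1$ in probability. For any small fixed $\zeta>0$, with probability tending to one,
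$$
\hat\omega_{ik}\ne\omega_{ik}\ \Longrightarrow\ (1-2\omega_{ik})\,\xi_{ik}/\gamma_k\ge\tfrac12-\zeta\qquad\text{for all }i,k.\tag{12}
$$
Consider the pairs that satisfy the inequality in (12) and have $\sigma_{ik}^2\le(1+\zeta)/(mJ_c)$. Their expected number is at most
$$
Np\exp\Big\{-\frac{(1-2\zeta)^2}{1+\zeta}\cdot\frac{\gamma_*^2mJ_c}8\Big\}.
$$
Markov's inequality, with $\zeta$ small enough, proves (i) and (ii). ∎

### A.6 Proof of Theorem 1

Let $W=I_m$ for an unstructured class and $W=P$ for known $R$. In both cases $\tau:=\operatorname{tr}W=\mathbb E|W\varepsilon_i|^2$. Passing to subsequences, assume $\kappa N/\tau\to a\in[0,\infty]$. For $g\sim N(0,I_{p+q})$ put
$$
h_\zeta(s)=\Pr\{g_k+\zeta|g|\ge(\tfrac12-\zeta)s|\gamma_k|\text{ for some }k\le p\},\qquad\kappa_\zeta=\sup_{s>0}s^2h_\zeta(s).
$$
Then $\kappa_0=\kappa$, and $\gamma_*^2\kappa_\zeta$ does not depend on $m$. Continuity and Gaussian tail bounds give $\kappa_\zeta/\kappa\to1$ as $\zeta\downarrow0$.

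*Attainment.* We may assume $a<\infty$, so that $m\gamma_*^2\to\infty$. Write $U_i^TW\varepsilon_i=|W\varepsilon_i|\,g_i$, with $g_i$ standard normal and independent of $\varepsilon_i$. By (4), $\max_i\|\tau(U_i^TWU_i)^{-1}-I\|\le\zeta$ with probability tending to one. Hence $\sum_i|\xi_{ik}|=O_p(N/\sqrt m)$, and (12) holds, uniformly over error laws.

Put $s_i=\tau/|W\varepsilon_i|\in(0,\infty]$. On the events just described, an error for individual $i$ implies the event defining $h_\zeta(s_i)$ for $g_i$, up to deterministic changes of sign. These events are independent over $i$. Each has probability
$$
\mathbb Eh_\zeta(s_i)\le\kappa_\zeta\,\mathbb Es_i^{-2}=\kappa_\zeta/\tau .
$$
The success probability is therefore at least $(1-\kappa_\zeta/\tau)^N-o(1)$. Let $\zeta\downarrow0$.

*Impossibility.* We may assume $a>0$. Give all labels independent fair priors. For an unstructured class, use the prior of Lemma 5 with $n=\lceil m/c'\rceil$ and $c'$ large. For known $R$, use the point prior.

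Fix $\nu>0$. Let each error be zero with probability $1-\nu/N$, and $N(0,NR/\nu)$ otherwise. This law has covariance $R$. Disclose which errors are non-zero. Their number $\ell$ converges in law to $\mathrm{Poisson}(\nu)$. The other individuals carry no information about $R$ or about the labels of these $\ell$.

After rescaling, these $\ell$ individuals follow the Gaussian model with effects $\theta=s\gamma/\sqrt\tau$, where $s^2=\nu\tau/N$. Here $s\gamma_*$ has a finite limit, so $|\theta|^2=O(1/m)$. Fix $\ell$, denote the rescaled errors by $\varepsilon_1,\dots,\varepsilon_\ell$, and supply $n-\ell$ further $N(0,R)$ vectors.

Relative to all labels being zero, the likelihood ratio of $\omega\in\{0,1\}^{\ell\times p}$ is $L_\omega=\mathbb E(e^\Lambda\mid E,x)$, where $x$ stacks the $x_{ik}$ and
$$
\Lambda=\sum_{i\le\ell}\big(v_i^TP\varepsilon_i-\tfrac12v_i^TPv_i\big),\qquad v_i=\sum_k\omega_{ik}\theta_kx_{ik}.
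$$
Let $u$ stack the vectors $\omega_{ik}\theta_kP\varepsilon_i$, and put $\Lambda'=x^Tu-|u|^2/2$. By (4), $\Lambda-\Lambda'\to0$ in probability. Both exponentials have mean one, and $\mathbb Ee^{2\Lambda'}=\mathbb Ee^{|u|^2}=O(1)$. Hence
$$
\mathbb E|e^\Lambda-e^{\Lambda'}|=2\,\mathbb E(e^{\Lambda'}-e^\Lambda)_+\to0.
$$

Apply Lemma 6(a) given $E$. By (7), $\mathbb E\varrho^2\le\ell|\theta|^2\,\mathbb E|(M-\hat P)\varepsilon_1|^2\to0$. So $L_\omega$ differs by $o(1)$ in $L^1$ from
$$
\prod_{i,k}\exp\big\{\omega_{ik}\big(\theta_kx_{ik}^T\hat P\varepsilon_i-\tfrac12\theta_k^2|\hat P\varepsilon_i|^2\big)\big\}.
$$
Given $E$, the factors are independent Gaussian likelihood ratios. The Bayes probability of finding all $\ell p$ labels is thus
$$
2^{-\ell p}\,\mathbb E\max_\omega L_\omega=\mathbb E\prod_{i,k}\Phi\big(|\theta_k||\hat P\varepsilon_i|/2\big)+o(1).
$$

By (7), $|\hat P\varepsilon_i|^2/\tau$ tends to $1$ for known $R$ and to $J_{c'}$ otherwise. Average over $\ell$ and let $c'\to\infty$. This gives
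$$
\Pi_2\le\exp\{-\nu h_0(s)\}+o(1).
$$
If $a<\infty$, choose $\nu$ so that $s$ asymptotically attains the maximum defining $\kappa$. Then $\nu h_0(s)=(N/\tau)s^2h_0(s)\to a$. If $a=\infty$, then $h_0(s)\to1-2^{-p}$, and we let $\nu\to\infty$. ∎

## References

Abadir, K. M., Distaso, W. and Žikeš, F. (2014). Design-free estimation of variance matrices. *J. Econometrics* 181.

Abbe, E., Bandeira, A. S. and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62.

Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields* 174.

Benaych-Georges, F. (2009). Rectangular random matrices, entropy, and Fisher's information. *J. Operator Theory* 62.

Bendel, R. B. and Mickey, M. R. (1978). Population correlation matrices for sampling experiments. *Comm. Statist. Simulation Comput.* 7.

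Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.

Chen, Q., Skerk, R., Barbier, J., Camilli, F., Ma, J. and Zhang, H. (2026). Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797.

Chen, X. and Zhang, A. Y. (2024). Achieving optimal clustering in Gaussian mixture models with anisotropic covariance structures. *NeurIPS*.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* 44.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151.

Ledoit, O. and Wolf, M. (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. *Rev. Financ. Stud.* 30.

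Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *J. Amer. Statist. Assoc.* 112.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.

Robinson, B. D., Malinas, R. and Hero, A. O. (2021). High-dimensional covariance shrinkage for signal detection. arXiv:2103.11830.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.

Simon, M. K., Omura, J. K., Scholtz, R. A. and Levitt, B. K. (1994). *Spread Spectrum Communications Handbook*. McGraw-Hill.

Su, L., Shi, Z. and Phillips, P. C. B. (2016). Identifying latent structures in panel data. *Econometrica* 84.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Tang, X., Xue, F. and Qu, A. (2021). Individualized multidirectional variable selection. *J. Amer. Statist. Assoc.* 116. arXiv:1709.05062.

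Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8.
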